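# The exact step-size region of a viscosity method for nonexpansive semigroups, variational inclusions and generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of Zhang and Tong in a real Hilbert space, for a uniformly asymptotically regular semigroup and inverse strongly monotone forward mappings, assuming that a common solution exists. For constant parameters with nonzero relaxation weight, we determine exactly when the scheme converges strongly for all such data and all sampling times increasing to infinity. The region contains its curved boundary. With suitable remaining parameters it permits any step $\lambda<3\alpha$, where $\alpha$ is the modulus of inverse strong monotonicity. Variable parameters may lie beyond that boundary by $o(\sqrt{\alpha_n})$, where $\alpha_n$ are the viscosity weights. This order is optimal for $\alpha_n=(n+1)^{-a}$, $0<a<1$. We also show that the original theorem fails at its endpoint $\lambda=2\alpha$, and we repair it there.

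**Keywords:** nonexpansive semigroup; variational inclusion; generalized equilibrium problem; viscosity approximation; step size.

**2020 AMS Subject Classification:** 47H05, 47H09, 47H20, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. A mapping $A$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$
on its domain. Equivalently, $I-2\alpha A$ is nonexpansive.

A *nonexpansive semigroup* $\Gamma=\{S(t):t\ge0\}$ consists of nonexpansive self-mappings of $C$ with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. Its common fixed point set is $F(\Gamma)$. It is *uniformly asymptotically regular* (u.a.r.) if
$$\lim_{s\to\infty}\sup_{x\in D}\|S(t+s)x-S(s)x\|=0$$
for each $t\ge0$ and each bounded $D\subseteq C$.

For a maximal monotone $M:H\to2^H$, put $J_{M,\lambda}=(I+\lambda M)^{-1}$. The solution set of the *variational inclusion* $0\in Ax+Mx$ is $I(A,M)$.

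Given $\varphi:H\to H$ and $G:C\times C\to\mathbb R$, the *generalized equilibrium problem* has solution set
$$EP=\{x\in C:G(x,y)+\langle\varphi x,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The usual conditions on $G$ are, for all $x,y,z\in C$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Moudafi [2] introduced viscosity approximation, and Tian [3] combined it with a steepest descent step. Takahashi and Takahashi [4] treated generalized equilibrium problems, and Shehu [5] added an inclusion and the integral means of a semigroup. To find a point of $\Omega=F(\Gamma)\cap EP\cap I(A,M)$ without integrals, Zhang and Tong [1] considered
$$
\begin{cases}
G(u_n,y)+\langle\varphi x_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
z_n=\beta_nu_n+(1-\beta_n)S(t_n)u_n,\\
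v_n=J_{M,\lambda_n}(z_n-\lambda_nAz_n),\\
x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+[(1-\delta_n)I-\alpha_n\mu F]v_n,
\end{cases}\tag{1.1}
$$
where $u_n\in C$. Here $\Gamma$ is u.a.r., $\varphi$ and $A$ are $\theta$- and $\alpha$-inverse strongly monotone, $f$ is $L$-Lipschitz, and $F$ is $k$-Lipschitz and $\eta$-strongly monotone. Their Theorem 3.1 asserts strong convergence when $\Omega\ne\emptyset$, $\alpha_n,\beta_n,\delta_n\in(0,1)$, and
$$
\begin{gathered}
0<a\le r_n\le b<2\theta,\qquad r_{n+1}-r_n\to0,\qquad \lambda_n\equiv\lambda\in(0,2\alpha],\\
\alpha_n\to0,\qquad \textstyle\sum\alpha_n=\infty,\qquad\beta_n\to0,\qquad 0<\liminf\delta_n\le\limsup\delta_n<1,\\
t_n\uparrow\infty,\qquad \mu>0,\qquad 0<\gamma L<\mu(\eta-\mu k^2/2).
\end{gathered}\tag{1.2}
$$

We ask which step sizes and weights actually make (1.1) converge. For $p=(r,\lambda,\beta,\delta)$ in $\Pi=(0,\infty)^2\times(-\infty,1)^2$, put
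$$\rho_0=\delta,\qquad\rho_1=1-\frac r{2\theta},\qquad\rho_2=\frac\beta{1-\beta},\qquad\rho_3=1-\frac\lambda{2\alpha}.$$
When none of these vanishes, put $\nu(p)=\sum_{i=0}^31/\rho_i$.

**Definition 1.1.** The point $p$ is *admissible* if one of the following holds.

- (R1) All $\rho_i$ are nonnegative, and at most one is zero.
- (R2) One $\rho_i$ is negative, the other three are positive, and $\nu(p)\le0$.

It is *critical* if (R2) holds with $\nu(p)=0$. The *excess* of $p$ is $h(p)=\max\{\nu(p),0\}$ if one $\rho_i$ is negative and the other three are positive, and $h(p)=0$ otherwise.

For example, if $0<\beta,\delta<1$ and $0<r<2\theta$, then $p$ is admissible exactly when
$$0<\lambda\le2\alpha+2\alpha\Big(\frac1\delta+\frac{1-\beta}\beta+\frac{2\theta}{2\theta-r}\Big)^{-1}.\tag{1.3}$$
The right side tends to $3\alpha$ as $\beta,\delta\to1$ and $r\to0$.

Long steps have been studied through composition rules. The rule for averaged mappings [6] was extended to conically averaged and demicontractive mappings by Bartz, Dao and Phan [7], Giselsson and Moursi [8] and Cegielski [9]. Huang, Ryu and Yin [10] proved tightness of the averaged rule using multiplication by complex numbers, an idea we also use. Together with viscosity theorems for strongly quasi-nonexpansive sequences, such as [11], these rules essentially cover the noncritical admissible points, and we claim no new idea there. At a critical point they give only nonexpansiveness. Beyond it, even quasi-nonexpansiveness can fail. Sulaver [12] recently found sharp thresholds at the opposite end of the range, where the equilibrium step tends to zero.

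In this paper we prove convergence on and slightly beyond the critical surface (Theorem 3.1). The main tool is a fourth-order descent estimate, Lemma 2.5. We then show that the region is exact for constant parameters with $\delta\neq0$ (Theorem 3.3), and that the permitted excess is exact for regular viscosity weights (Theorem 3.4). To our knowledge these three results are new. Theorem 3.1 contains the theorem of [1] for $\lambda<2\alpha$. For $\lambda=2\alpha$ that theorem is false as stated (Proposition 3.5).

## 2. Preliminaries

We use two standard facts from [15]. First, if $N$ is maximal monotone and $B:H\to H$ is monotone and Lipschitz, then $B+N$ is maximal monotone. Its zero set is therefore closed and convex, and its graph is sequentially weak-strong closed. Second, $H$ has Opial's property, so $I-T$ is demiclosed for every nonexpansive $T:C\to C$.

**Lemma 2.1** ([14, 17]). *Let $G$ satisfy (A1)–(A4). Define*
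$$M_Gx=\{w\in H:G(x,y)\ge\langle w,y-x\rangle\ \forall y\in C\}\quad(x\in C),$$
*and $M_Gx=\emptyset$ for $x\notin C$. Then $M_G$ is maximal monotone.*

Consequently $EP=I(\varphi,M_G)$, and the first line of (1.1) means $u_n=J_{M_G,r_n}(x_n-r_n\varphi x_n)$.

**Lemma 2.2** ([16]). *Suppose $s_n\ge0$ and $s_{n+1}\le(1-\tau_n)s_n+\tau_nb_n$, where $\tau_n\in(0,1)$, $\sum\tau_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

The next estimate is known (compare [8]). We include the proof because we need it for every step length.

**Lemma 2.3.** *Let $B:H\to H$ be $\vartheta$-inverse strongly monotone, $N$ maximal monotone, $q\in I(B,N)$ and $\tau>0$. Then $y=J_{N,\tau}(x-\tau Bx)$ satisfies $\|y-q\|\le(1+\tau/\vartheta)\|x-q\|$ and*
$$\|y-q\|^2\le\|x-q\|^2-\Big(1-\frac\tau{2\vartheta}\Big)\|x-y\|^2.$$

**Proof.** The first bound holds because $q=J_{N,\tau}(q-\tau Bq)$ and $B$ is $1/\vartheta$-Lipschitz. Put $g=Bx-Bq$. Monotonicity of $N$ gives
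$$\langle x-y,y-q\rangle\ge\tau\langle g,y-q\rangle\ge\tau\vartheta\|g\|^2-\tau\|g\|\|x-y\|\ge-\frac\tau{4\vartheta}\|x-y\|^2.$$
Now expand $\|(x-y)+(y-q)\|^2$. ∎

Consider the quadratic form
$$Q_p(\xi)=\sum_{i=0}^3\rho_i\xi_i^2\quad\text{on}\quad X=\{\xi\in\mathbb R^4:\xi_0+\xi_1+\xi_2+\xi_3=0\}.$$
If no $\rho_i$ vanishes and $\Delta_0,\dots,\Delta_3\in H$ have sum zero, expansion shows that for every $d\in H$,
$$\sum_i\rho_i\|\Delta_i\|^2=\sum_i\rho_i\|\Delta_i-d/\rho_i\|^2-\nu(p)\|d\|^2.\tag{2.1}$$

**Lemma 2.4.** *(i) If $p$ is admissible and not critical, then $Q_p$ is positive definite on $X$.*

*(ii) If $p$ is not admissible, then either $Q_p$ takes a negative value on $X$, or all $\rho_i\ge0$ and at least two of them vanish.*

**Proof.** (i) Under (R1), $Q_p\ge0$, and $Q_p(\xi)=0$ forces three coordinates to vanish, hence all four. Under (R2), with $\rho_j<0$ and $\nu(p)<0$, apply (2.1) in $\mathbb R$ with $d=\rho_j\xi_j$. The $j$th term on the right disappears, and definiteness follows.

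(ii) We may assume $\rho_j<0$ for some $j$. If $\rho_i\le0$ for some $i\ne j$, take $\xi_i=1$, $\xi_j=-1$ and the other coordinates zero. Otherwise $\nu(p)>0$. Put $P=\sum_{i\ne j}1/\rho_i$, and take $\xi_j=-P$ and $\xi_i=1/\rho_i$ for $i\ne j$. Then $Q_p(\xi)=P\rho_j\nu(p)<0$. ∎

**Lemma 2.5.** *Let $\mathcal K\subset\Pi$ be a compact set of admissible points, and let $\Lambda\ge1$. There are a neighborhood $\mathcal U$ of $\mathcal K$ and constants $c,K>0$ with the following property. If $p\in\mathcal U$, $\|y_0\|=1$, and*
$$\|y_i\|\le\Lambda,\qquad\|y_i\|^2\le\|y_{i-1}\|^2-\rho_i\|y_i-y_{i-1}\|^2\qquad(i=1,2,3),$$
*then, with $\varepsilon=\operatorname{diam}\{y_0,y_1,y_2,y_3\}$,*
$$\|\delta y_0+(1-\delta)y_3\|^2\le1-c\varepsilon^4+Kh(p)^2.$$

**Proof.** By compactness, it suffices to work in a small neighborhood of one admissible point $p^*$. There $1-\delta$ is bounded and bounded away from zero.

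Put $\Delta_0=y_0-y_3$ and, for $i=1,2,3$,
$$\Delta_i=y_i-y_{i-1},\qquad s_i=\|y_{i-1}\|^2-\|y_i\|^2-\rho_i\|\Delta_i\|^2\ge0.$$
The four $\Delta_i$ sum to zero. Since
$$\|\delta y_0+(1-\delta)y_3\|^2=\delta+(1-\delta)\|y_3\|^2-\delta(1-\delta)\|\Delta_0\|^2,$$
we have
$$D:=\frac{1-\|\delta y_0+(1-\delta)y_3\|^2}{1-\delta}=\sum_{i=1}^3s_i+\sum_{i=0}^3\rho_i\|\Delta_i\|^2.\tag{2.2}$$

Suppose $p^*$ is not critical. By Lemma 2.4, $Q_p$ is uniformly positive definite near $p^*$. Applying this coordinatewise in an orthonormal basis gives $D\ge c_1\varepsilon^2$. This suffices, since $\varepsilon\le2\Lambda$.

Suppose $p^*$ is critical. Near $p^*$ the $\rho_i$ keep their signs and stay away from zero. Let $\rho_j$ be the negative one, and put
$$d=\rho_j\Delta_j,\qquad e_i=\Delta_i-d/\rho_i,\qquad E=\sum_{i=1}^3s_i+\sum_{i\ne j}\rho_i\|e_i\|^2.$$
Then $e_j=0$, and (2.1) gives $D=E-\nu(p)\|d\|^2$. All these quantities are bounded in terms of $p^*$ and $\Lambda$. As the terms of $E$ are nonnegative, each $s_i$ and each $\|e_i\|$ is $O(\sqrt E)$.

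Insert $\Delta_i=d/\rho_i+e_i$ into $s_i=-2\langle\Delta_i,y_{i-1}\rangle-(1+\rho_i)\|\Delta_i\|^2$. This gives
$$\rho_is_i=-2\langle d,y_{i-1}\rangle-(1+1/\rho_i)\|d\|^2+O(\sqrt E).$$
Subtract the case $i=2$ from the case $i=1$, and use $y_1-y_0=d/\rho_1+e_1$. We obtain
$$\Big(\frac1{\rho_1}+\frac1{\rho_2}\Big)\|d\|^2=O(\sqrt E).$$
At $p^*$ we have $1/\rho_1+1/\rho_2=-(1/\rho_0+1/\rho_3)$, and one of these two sums has only positive terms. Hence the coefficient of $\|d\|^2$ stays away from zero near $p^*$.

It follows that $\|d\|^2=O(\sqrt E)$, and therefore $\varepsilon^2=O(\sqrt E)$. Since also $\|d\|=O(\varepsilon)$,
$$D\ge c_2\varepsilon^4-K_1h(p)\varepsilon^2\ge\tfrac12c_2\varepsilon^4-K_2h(p)^2.\qquad∎$$

## 3. Main results

**Theorem 3.1.** *Let $G$ satisfy (A1)–(A4), and let $\varphi,A:H\to H$ be $\theta$- and $\alpha$-inverse strongly monotone, respectively. Let $M$ be maximal monotone and $\Gamma$ a u.a.r. nonexpansive semigroup on $C$, with $\Omega\neq\emptyset$. Let $f:H\to H$ be $L$-Lipschitz, let $F:H\to H$ be $k$-Lipschitz and $\eta$-strongly monotone, and let $\mu,\gamma>0$ satisfy $\gamma L<\mu\eta$. Put $p_n=(r_n,\lambda_n,\beta_n,\delta_n)$ and assume:*

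- *(D1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *(D2) $t_n\ge0$ and $\liminf t_n>0$;*
- *(D3) $\{p_n\}$ lies in a compact subset of $\Pi$, and all its cluster points are admissible;*
- *(D4) $h(p_n)^2/\alpha_n\to0$.*

*Then, for every $x_1\in H$, the sequence (1.1) converges strongly to the unique $q\in\Omega$ such that*
$$\langle\gamma f(q)-\mu Fq,w-q\rangle\le0\qquad\forall w\in\Omega.\tag{3.1}$$

Condition (D4) is automatic when every $p_n$ is admissible. If $0\le\beta_n<1$, it is enough that $A$ be given on $C$. Indeed, the Kirszbraun–Valentine theorem applied to $I-2\alpha A$ extends $A$ to $H$ without changing $\Omega$ or the iterates.

**Proof.** The mapping $\Phi=\mu F-\gamma f$ is Lipschitz and $\sigma$-strongly monotone, with $\sigma=\mu\eta-\gamma L$. As $\Omega$ is closed and convex, (3.1) has a unique solution $q$. Put
$$a_n=\|x_n-q\|,\qquad d_n=\operatorname{diam}\{x_n,u_n,z_n,v_n\},\qquad w_n=\delta_nx_n+(1-\delta_n)v_n.$$
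Below, $c$ and $K$ are positive constants independent of $n$, and $K$ may change from line to line. The proof has five steps.

**Step 1.** *Descent before the viscosity term is added.*

Since $\beta_n<1$, $S(t_n)$ is nonexpansive and $S(t_n)q=q$,
$$\|z_n-q\|^2\le\|u_n-q\|^2-\frac{\beta_n}{1-\beta_n}\|z_n-u_n\|^2.$$
Also $\|z_n-q\|\le(|\beta_n|+1-\beta_n)\|u_n-q\|$. Lemma 2.3 supplies the corresponding estimates for $u_n$ and $v_n$. In particular, all four points lie within $\Lambda a_n$ of $q$, for a fixed $\Lambda$.

Put $\varepsilon_n=d_n/a_n$, with $\varepsilon_n=0$ if $a_n=0$. Apply Lemma 2.5 to $x_n-q$, $u_n-q$, $z_n-q$, $v_n-q$, each divided by $a_n$, taking for $\mathcal K$ the set of cluster points of $\{p_n\}$. For large $n$,
$$\|w_n-q\|^2\le\big(1-c\varepsilon_n^4+Kh(p_n)^2\big)a_n^2.\tag{3.2}$$
This is trivially true when $a_n=0$.

**Step 2.** *The basic inequality and boundedness.*

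We have $x_{n+1}=w_n-\alpha_ng_n$, where $g_n=\mu Fv_n-\gamma f(x_n)$. Moreover,
$$\|g_n-\Phi x_n\|\le Kd_n,\qquad\|w_n-x_n\|\le Kd_n,\qquad\|g_n\|\le K(1+a_n).$$
Hence
$$\langle g_n,w_n-q\rangle\ge\sigma a_n^2+\langle\Phi q,x_n-q\rangle-Kd_n(1+a_n),$$
and so
$$
\begin{aligned}
a_{n+1}^2\le{}&\|w_n-q\|^2-2\sigma\alpha_na_n^2+2\alpha_n\langle\Phi q,q-x_n\rangle\\
&+K\alpha_nd_n(1+a_n)+K\alpha_n^2(1+a_n)^2.
\end{aligned}\tag{3.3}
$$
Write $\alpha_nd_n(1+a_n)=(\varepsilon_na_n^{1/2})\cdot\alpha_na_n^{1/2}(1+a_n)$. Young's inequality with exponents $4$ and $4/3$ gives
$$K\alpha_nd_n(1+a_n)\le\tfrac c2\varepsilon_n^4a_n^2+K'\alpha_n^{4/3}(1+a_n)^2.$$
By (D1) and (D4), $h(p_n)^2+\alpha_n^{4/3}=o(\alpha_n)$. Thus (3.2) and (3.3) give, for large $n$,
$$a_{n+1}^2\le(1-\sigma\alpha_n)a_n^2-\tfrac c2\varepsilon_n^4a_n^2+2\alpha_n\langle\Phi q,q-x_n\rangle+K\alpha_n^{4/3}.\tag{3.4}$$
In particular $a_{n+1}^2\le(1-\sigma\alpha_n/2)a_n^2+K\alpha_n$, so $\{a_n\}$ is bounded by induction. Consequently $\frac c2\varepsilon_n^4a_n^2\ge c'd_n^4$ for some $c'>0$.

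**Step 3.** *If $d_n\to0$ and $x_n\rightharpoonup w$ along a subsequence, then $w\in\Omega$.*

Along this subsequence, $u_n$, $z_n$ and $v_n$ also converge weakly to $w$, and $w\in C$. We have
$$\frac{x_n-u_n}{r_n}+\varphi u_n-\varphi x_n\in(\varphi+M_G)u_n,\qquad\frac{z_n-v_n}{\lambda_n}+Av_n-Az_n\in(A+M)v_n.$$
Both left sides tend to zero in norm. Therefore $w\in EP\cap I(A,M)$.

Next, $\|S(t_n)u_n-u_n\|\le d_n/(1-\beta_n)\to0$. Passing to a further subsequence, assume $t_n\to t^*\in(0,\infty]$.

If $t^*=\infty$, then for each $t\ge0$,
$$\|S(t)u_n-u_n\|\le2\|S(t_n)u_n-u_n\|+\|S(t+t_n)u_n-S(t_n)u_n\|\to0.$$
Demiclosedness gives $S(t)w=w$.

If $t^*<\infty$, then
$$\|u_n-S(t^*)w\|\le\|u_n-S(t_n)u_n\|+\|u_n-w\|+\|S(t_n)w-S(t^*)w\|.$$
Opial's property gives $S(t^*)w=w$. Hence, for each $t\geq 0$,
$$\|S(t)w-w\|=\|S(t+mt^*)w-S(mt^*)w\|\to0\qquad(m\to\infty).$$
(For the use of finite times with u.a.r. semigroups, compare [13].) In both cases $w\in F(\Gamma)$.

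**Step 4.** *The numbers*
$$b_n=2\langle\Phi q,q-x_n\rangle-c'd_n^4/\alpha_n+K\alpha_n^{1/3}$$
*satisfy $\limsup b_n\le0$.*

We argue as in [12, Lemma 2.2]. Suppose $b_n\ge b>0$ along a subsequence. Boundedness of $\{x_n\}$ gives $d_n^4=O(\alpha_n)$ there, so $d_n\to0$. By Step 3, a further subsequence converges weakly to some $w\in\Omega$. Then (3.1) gives $b\le2\langle\Phi q,q-w\rangle\le0$, a contradiction.

**Step 5.** *Conclusion.*

By (3.4), $a_{n+1}^2\le(1-\sigma\alpha_n)a_n^2+\alpha_nb_n$ for large $n$. Lemma 2.2 yields $a_n\to0$. ∎

We turn to necessity. Fix $\theta$ and $\alpha$. By *data* we mean a choice of $H,C,G,\varphi,A,M,\Gamma,f,F,\mu,\gamma,x_1$ satisfying the assumptions of Theorem 3.1. We call the parameter sequences $\{\alpha_n\},\{p_n\}$ *universal* if $x_n\to q$ in norm for all data and every increasing sequence $t_n\to\infty$.

**Lemma 3.2.** *Assume (D1). Let $p_n=(r,\lambda,\beta,\delta_n)$ lie in a compact subset of $\Pi$. Suppose that $\xi\in X$ and a nonincreasing positive sequence $\{\kappa_n\}$ satisfy*
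$$Q_{p_n}(\xi)\le-\kappa_n\quad\text{for all }n,\qquad\limsup_{N\to\infty}\frac{N\kappa_N^2}{\sum_{n\le N}\alpha_n}>0.$$
*Then there are data and strictly increasing times $t_n\to\infty$ for which $\{x_n\}$ is unbounded.*

**Proof.** We take $f=0$, $F=I$, $\gamma=1$ and a number $\mu\in(0,1/2]$ to be chosen later. We first work in $\mathbb C$, regarded as a real Hilbert space, with imaginary unit $\mathrm i$. For $0<s\le1$ and $T\ge s^{-3}$, consider the multiplication operators
$$\varphi=\frac{1-e^{\mathrm i\xi_1s}}{2\theta},\qquad B=-\frac{\mathrm i\rho_1\xi_1s}r,\qquad A=\frac{1-e^{\mathrm i\xi_3s}}{2\alpha},\qquad M=-\frac{\mathrm i\rho_3\xi_3s}\lambda,$$
$$S(t)=e^{t\omega},\qquad\omega=\frac1T\Big(\frac{\mathrm i\xi_2s}{1-\beta}-s^4\Big).$$
Let $C$ be the whole space and $G(x,y)=\langle Bx,y-x\rangle$. Then $G$ satisfies (A1)–(A4) and $M_G=B$. The operators $B$ and $M$ are skew, while $I-2\theta\varphi$ and $I-2\alpha A$ are isometries.

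The two forward–backward steps are multiplication by
$$N_l=\frac{\rho_l+(1-\rho_l)e^{\mathrm i\xi_ls}}{1-\mathrm i\rho_l\xi_ls}\qquad(l=1,3).$$
Put also $N_2=\beta+(1-\beta)e^{\mathrm i\xi_2s/(1-\beta)}$. For $l=1,2,3$, Taylor expansion gives
$$N_l=1+\mathrm i\xi_ls+O(s^2),\qquad|N_l|^2=1-\rho_l\xi_l^2s^2+O(s^4).$$
Let $Z=N_1N_2N_3$. Replacing $s$ by $-s$ conjugates $Z$, so $|1-Z|^2$ is even in $s$ and equals $\xi_0^2s^2+O(s^4)$. Therefore
$$|\delta_n+(1-\delta_n)Z|^2=1-(1-\delta_n)Q_{p_n}(\xi)s^2+O(s^4).\tag{3.5}$$

The scheme is $x_{n+1}=L_nx_n$, where
$$L_n=\delta_n+(1-\delta_n-\mu\alpha_n)N_1N_3\big(\beta+(1-\beta)e^{t_n\omega}\big).$$
The constants in the following estimates do not depend on $n,s,T$ or $\mu$.

If $t_n\le T+1$, then $L_n=1-\mu\alpha_n+O(s)$. So there is $s_0\in(0,1]$ such that
$$|L_n|\ge\tfrac14\qquad(s\le s_0,\ t_n\le T+1).\tag{3.6}$$
If $t_n\in[T,T+1]$, then $t_n\omega=\mathrm i\xi_2s/(1-\beta)+O(s^4)$. Hence (3.5) gives
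$$|L_n|^2\ge1+c_1\kappa_ns^2-K_1(s^4+\mu\alpha_n).$$
The logarithm is Lipschitz on $[1/16,\infty)$, and $\kappa_ns^2$ is bounded. For $s\le s_0$ we therefore get
$$\log|L_n|^2\ge c_2\kappa_ns^2-K_2(s^4+\mu\alpha_n).$$
Fix $\vartheta>0$ with $\vartheta\kappa_1\le s_0^2$ and $K_2\vartheta\le c_2/2$, and put $c_3=c_2\vartheta/2$. If $s^2=\vartheta\kappa_N$, then
$$\log|L_n|^2\ge c_3\kappa_N^2-K_2\mu\alpha_n\qquad(n\le N,\ t_n\in[T,T+1]).\tag{3.7}$$
By the hypothesis and $\sum\alpha_n=\infty$, we can fix $\mu$ so small that
$$R_N:=c_3N\kappa_N^2-K_2\mu\sum_{n\le N}\alpha_n$$
is unbounded above.

Now take $H=\ell^2(\mathbb C)$ and $x_1=(1/j)_{j\ge1}$. In coordinate $j$ we use the operators above with parameters $s_j,T_j$, chosen inductively. Start with $n_1=1$ and $T_0=0$. Given $n_j$, choose $N\ge n_j$ with
$$R_N\ge j+2\log j+n_j(\log16+c_3\kappa_1^2).$$
Put
$$s_j^2=\vartheta\kappa_N,\qquad T_j=\max\{s_j^{-3},T_{j-1}+2\},\qquad n_{j+1}=N+1,$$
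and choose $t_{n_j}<\dots<t_N$ in $[T_j,T_j+1]$. Apply (3.6) for $n<n_j$ and (3.7) for $n_j\le n\le N$. The $j$th coordinate of $x_{N+1}$ then has squared modulus at least $e^j$. Thus $\{x_n\}$ is unbounded.

It remains to check the assumptions. The diagonal operators are bounded and have the required monotonicity properties. The exponents of the semigroup satisfy $\operatorname{Re}\omega_j<0$ and $\omega_j\to0$. For fixed $t$,
$$\|S(t+\tau)-S(\tau)\|=\sup_je^{\tau\operatorname{Re}\omega_j}|e^{t\omega_j}-1|\to0\qquad(\tau\to\infty),$$
because the second factor is small for large $j$ and the first tends to zero for each $j$. So $\Gamma$ is u.a.r., and $\Omega=\{0\}$. ∎

**Theorem 3.3.** *Assume (D1), and let $p_n\equiv p=(r,\lambda,\beta,\delta)\in\Pi$ with $\delta\ne0$. The parameters are universal if and only if $p$ is admissible.*

**Proof.** Sufficiency is contained in Theorem 3.1. Suppose $p$ is not admissible. If $Q_p$ takes a negative value, apply Lemma 3.2 with a constant sequence $\kappa_n$.

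Otherwise, by Lemma 2.4 and $\delta\ne0$, two of $\rho_1,\rho_2,\rho_3$ vanish. In each case below we take $G=0$, $M=0$, $F=I$, $\mu=\gamma=1$, $t_n=n+1$ and $f\equiv x_1$. We arrange that $\Omega=\{0\}$, $x_1\ne0$, and $v_n=x_1$ whenever $x_n=x_1$. Then $x_n\equiv x_1$, so convergence to $q=0$ fails.

*Case $r=2\theta$, $\lambda=2\alpha$.* Take $H=C=\mathbb R$, $S(t)=I$, $\varphi=I/\theta$, $A=I/\alpha$ and $x_1=1$. Then $u_n=z_n=-1$ and $v_n=1$.

For the other two cases, let $C$ be the closed first quadrant of $\mathbb C$, and put
$$S(t)(\varrho e^{\mathrm i\psi})=\varrho e^{\mathrm i\max\{\psi-t,0\}},\qquad Ux=\mathrm i\bar x.$$
The maps $S(t)$ preserve moduli and do not increase angles between points, so they form a nonexpansive semigroup. It is u.a.r., since $S(t)x=|x|$ for $t\ge\pi/2$. Its fixed points form the nonnegative real axis. The reflection $U$ maps $C$ onto itself, and its fixed line meets that axis only at $0$.

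*Case $\beta=0$, $\lambda=2\alpha$.* Take $\varphi=0$, $A=(I-U)/(2\alpha)$ and $x_1=\mathrm i$. Then $(u_n,z_n,v_n)=(\mathrm i,1,\mathrm i)$.

*Case $\beta=0$, $r=2\theta$.* Take $\varphi=(I-U)/(2\theta)$, $A=0$ and $x_1=1$. Then $EP=\{x\in C:Ux=x\}$ and $(u_n,z_n,v_n)=(\mathrm i,1,1)$. ∎

The next theorem shows that (D4) cannot be relaxed to $h(p_n)=O(\sqrt{\alpha_n})$.

**Theorem 3.4.** *Let $p=(r,\lambda,\beta,\delta)$ be critical, let $\kappa_n>0$ decrease to zero, and put $p_n=(r,\lambda,\beta,\delta-\kappa_n)$. Assume (D1) and $\sum_{n\le N}\alpha_n=O(N\alpha_N)$, as holds for $\alpha_n=(n+1)^{-a}$ with $0<a<1$. The parameters are universal if and only if $\kappa_n^2/\alpha_n\to0$.*

**Proof.** For large $n$,
$$h(p_n)=\frac{\kappa_n}{\delta(\delta-\kappa_n)}.$$
So Theorem 3.1 gives sufficiency.

Conversely, take $\xi_i=|\delta|/\rho_i$, with the $\rho_i$ evaluated at $p$. Since $\nu(p)=0$, we have $\xi\in X$ and $Q_p(\xi)=0$. Hence $Q_{p_n}(\xi)=-\kappa_n$. If $\kappa_n^2/\alpha_n\not\to0$, the remaining hypothesis of Lemma 3.2 holds, and the parameters are not universal. ∎

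Under (1.2) with $\lambda=2\alpha$, every cluster point of $\{p_n\}$ has $\rho_2=\rho_3=0$ and is not admissible. This case requires an additional condition.

**Proposition 3.5.** *Consider data and parameters satisfying (1.2), with $\lambda=2\alpha$ and $\alpha_n,\beta_n,\delta_n\in(0,1)$. If $\alpha_n/\beta_n\to0$, then $x_n\to q$. If $\beta_n=\alpha_n$, convergence to $q$ can fail, even in the plane.*

**Proof.** For large $n$, we have $\rho_3=0$, and $\rho_0,\rho_1,\rho_2$ are at least a fixed positive multiple of $\beta_n$. Since $\Delta_3=-(\Delta_0+\Delta_1+\Delta_2)$, identity (2.2) gives
$$\|w_n-q\|^2\le a_n^2-c\beta_nd_n^2.$$
In (3.3), use
$$K\alpha_nd_n(1+a_n)\le\tfrac c2\beta_nd_n^2+K'\frac{\alpha_n^2}{\beta_n}(1+a_n)^2.$$
For large $n$ this yields
$$a_{n+1}^2\le(1-\sigma\alpha_n)a_n^2-\tfrac c2\beta_nd_n^2+2\alpha_n\langle\Phi q,q-x_n\rangle+K\alpha_n^2/\beta_n.$$
Boundedness and Steps 3–5 follow as before, because $\beta_nd_n^2=O(\alpha_n)$ forces $d_n\to0$.

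For the counterexample, use the data of the case $\beta=0$, $\lambda=2\alpha$ in Theorem 3.3, but with
$$\alpha_n=\beta_n=\frac1{n+2},\qquad\delta_n=\frac12,\qquad r_n=\theta,\qquad t_n=n+1.$$
All of (1.2) holds, with $L=1/4$. The iterates remain in $C$. Put $\zeta_n=\operatorname{Im}x_n$. Then $\operatorname{Im}v_n=\operatorname{Re}z_n\ge(1-\alpha_n)\zeta_n$, and hence
$$\zeta_{n+1}\ge\alpha_n+(1-2\alpha_n)\zeta_n.$$
Since $\zeta_1=1$, induction gives $\zeta_n\ge1/2$ for all $n$, although $\Omega=\{0\}$. ∎

We finish with long-step versions of the two corollaries in [1]. Write
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \forall y\in C\}.$$

**Corollary 3.6.** *Let $G,\varphi,A,\Gamma,f,F,\mu,\gamma$ be as in Theorem 3.1, and suppose $\Omega:=F(\Gamma)\cap EP\cap VI(C,A)\ne\emptyset$. Assume (D1) and (D2). Let $r_n\equiv r\in(0,2\theta)$, $\beta_n\equiv\beta\in(0,1)$ and $\delta_n\equiv\delta\in(0,1)$, and let $\lambda$ satisfy (1.3). Then (1.1), with $v_n=P_C(z_n-\lambda Az_n)$, converges strongly to the solution of (3.1).*

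**Proof.** Apply Theorem 3.1 with $M$ the normal cone operator of $C$. ∎

**Corollary 3.7.** *Let $G,\varphi,\Gamma,f,F,\mu,\gamma$ be as in Theorem 3.1. Let $T:C\to C$ satisfy, for some $\varkappa\in[0,1)$,*
$$\|Tx-Ty\|^2\le\|x-y\|^2+\varkappa\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in C.$$
*Suppose $\Omega:=F(\Gamma)\cap EP\cap F(T)\ne\emptyset$, $0\le\beta_n<1$, and (D1)–(D4) hold with $\alpha=(1-\varkappa)/2$. Then (1.1), with $v_n=(1-\lambda_n)z_n+\lambda_nTz_n$, converges strongly to the solution of (3.1).*

**Proof.** The mapping $A=I-T$ is $\alpha$-inverse strongly monotone on $C$. Extend it to $H$ and apply Theorem 3.1 with $M=0$. ∎

**Remark 3.8.** Exactness in Theorems 3.3 and 3.4 refers to all data and all times increasing to infinity. Lemma 3.2 uses an infinite-dimensional space and specially chosen times. We do not decide whether a larger region is available in finite dimension, for one prescribed sequence $\{t_n\}$, or for the special data of the corollaries. Theorem 3.1 covers admissible points with $\delta=0$, but we do not classify all points with $\delta=0$, a value excluded in [1].
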